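# The convergence exponent of POCS for unipolar leaky integrate-and-fire encoding of random bandlimited signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection onto convex sets (POCS) recovers a periodic bandlimited signal from its leaky integrate-and-fire (LIF) samples whenever they determine it. We find how fast it does so on long records. The encoder is unipolar and has arbitrary leakage. Its input is a train of nonnegative integrable bandlimited pulses with bounded i.i.d. amplitudes, and only its mean firing rate is assumed to exceed the Nyquist rate. The speed is governed by the positive root $\gamma$ (infinite if there is none) of
$$\int_0^1\Lambda\big(2\gamma\operatorname{arcosh}(1/t)\big)\,dt=0,$$
where $\Lambda$ is the limiting cumulant generating function of the spike deficit. On $T$ Nyquist periods, the contraction factor of POCS is $1-T^{-1/\gamma+o(1)}$ in probability. From a zero initial estimate, the mean-squared error after $k$ iterations is at most $k^{-\min(\gamma,1)+o(1)}$, uniformly in $T\ge\log^3k$. It equals $k^{-\gamma+o(1)}$ if $\gamma<1$ and the amplitudes can approach a subthreshold level other than the bias. Under uncorrelated sample noise, the best left inverse has bounded gain if $\gamma>1$ and gain $T^{1/\gamma-1+o(1)}$ if $\gamma<1$. Without leakage, and with amplitudes uniform on an interval $[0,A]$, bounded gain requires more than 3.6 times the Nyquist rate.

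**Index Terms**—integrate and fire, leakage, bandlimited signals, nonuniform sampling, POCS, convergence rate, noise amplification, large deviations.

## I. Introduction

A leaky integrate-and-fire (LIF) encoder replaces a signal by the instants at which its leaky integral reaches a threshold. Iterative recovery of bandlimited inputs from such instants goes back to Lazar and Tóth [2], [3]. Thao, Rzepka and Miśkowicz [1] showed that projection onto convex sets (POCS) converges on every finite record, whatever the leakage, and that its limit is a weighted pseudo-inverse.

Their experiments also show how slow this convergence can be. On 61 Nyquist periods with 1.5 spikes per period, the average contraction factor in the unipolar case goes from $0.79$ without leakage to $1-2\cdot10^{-6}$ with strong leakage. They observe that it deteriorates as the largest gap between spikes grows. Practical records are far longer than 61 periods. One would like to know what becomes of the convergence on such records, and what firing rate makes the limit robust to noise.

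Existing theory does not answer these questions. The standard rate estimates require all gaps to be shorter than the Nyquist period [2], [4], a condition still used in recent work [5]. Density criteria [6], [7] decide whether a sampling set is uniformly stable. A random input, however, can produce arbitrarily long stretches of sub-Nyquist firing, so that uniform stability fails, as it does for other random sampling sets [9]. The guarantees of [8] allow any gaps, but give an accuracy of the order of the threshold. Extreme singular values have been estimated for independent sampling points [10]. We know of no exact exponent for the spike trains of an encoder.

We treat a unipolar encoder of any leakage, driven by nonnegative integrable pulses with bounded i.i.d. amplitudes, and firing above the Nyquist rate on average. In this setting, our contributions are the following.

- (a) We identify an exponent $\gamma$, given by one equation in the large deviations of the spike count. It determines the distribution of the small eigenvalues of the sampling problem, and the contraction factor of POCS.
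- (b) We bound the error of POCS by a power of the iteration number, uniformly over long records. The power is exact when $\gamma<1$ and the encoder can be silenced by an input level other than its bias.
- (c) We show that $\gamma=1$ separates bounded from unbounded amplification of uncorrelated sample noise by the best left inverse. This threshold can lie well above the Nyquist rate.

The largest gap turns out not to be the controlling quantity. What matters is the shortage of spikes over a window, weighted by an inverse hyperbolic cosine.

Several ideas are borrowed. That rare regions govern the bottom of a random spectrum is due to Lifshitz [11]. Potential theory was applied to polynomials that are small on a discrete set by Rakhmanov [12]. Our extremal inequality resembles Baernstein's symmetrization [13], but it fixes the integral of the Green function instead of the size of the domain. Its proof uses Boole's transformation [14], in the manner of proofs of the Stein–Weiss formula [15].

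Section II sets the notation, and Section III states the results with examples. Section IV studies spike counts, and Section V proves the extremal inequality. Section VI derives a local sampling inequality and the upper bounds. Section VII constructs slowly converging signals and gives the lower bounds. Section VIII treats noise.

## II. Signal and system settings

### A. Signal setting

The Nyquist period is 1 and $T$ is an odd integer. Let $\mathcal B$ be the $T$-dimensional space of real $T$-periodic signals with frequencies in $(-\pi,\pi)$, with the norm $\|\cdot\|$ of $L^2(0,T)$.

Fix a pulse $\psi\ge0$ with integral 1 and spectrum in $[-\pi,\pi]$, for example $\psi(t)=(1-\cos\pi t)/(\pi t)^2$. Poisson summation gives $\sum_j\psi(t-j)=1$. Let $\xi_0,\dots,\xi_{T-1}$ be independent copies of a random variable $\xi$ with values in $[0,A]$, extended periodically. For a fixed bias $c\in[0,A]$, the input $x\in\mathcal B$ is defined by
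$$w(t):=x(t)+c=\sum_{j\in\mathbb Z}\xi_j\,\psi(t-j).\tag{1}$$
Thus $0\le w\le A$ and $|x|\le A$.

### B. LIF system

Fix a leakage $\alpha\ge0$ and a threshold $\theta>0$. With $t_0=0$, the firing instant $t_n$ is the first $t>t_{n-1}$ such that
$$\int_{t_{n-1}}^te^{-\alpha(t-s)}w(s)\,ds=\theta .$$
Let $N$ be the number of firing instants in $(0,T]$. Consecutive instants are at least $d:=\theta/A$ apart. We write $\mu$ for the counting measure of $\{t_1,\dots,t_N\}+T\mathbb Z$.

Constants $C$ may depend on the model and on fixed auxiliary parameters, but never on $T$.

### C. POCS iteration

The firing instants reveal the samples $\langle h_n,x\rangle$ for $1\le n\le N$, where $h_n(t):=e^{-\alpha(t_n-t)}1_{[t_{n-1},t_n)}(t)$. Let $\Pi$ be the orthogonal projection of $L^2(0,T)$ onto the span of the $h_n$. Let $G$ be its compression to $\mathcal B$, so that
$$\langle Gu,u\rangle=\|\Pi u\|^2=\sum_{n=1}^N\frac{\langle h_n,u\rangle^2}{\|h_n\|^2}.$$
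The POCS iterates $u^{(k)}\in\mathcal B$ of [1] satisfy
$$u^{(k)}-x=(I-G)^k\,(u^{(0)}-x).$$
Let $0\le\lambda_1\le\dots\le\lambda_T\le1$ be the eigenvalues of $G$, and let $\mathcal N(\lambda)$ count those that are at most $\lambda$. The contraction factor of POCS on $\mathcal B$ is $1-\lambda_1$.

## III. The convergence exponent

### A. Definition

Proposition 2 will show that the limits
$$\rho:=\lim_{T\to\infty}\frac{\mathbb EN}{T},\qquad \Lambda(s):=\lim_{T\to\infty}\frac1T\log\mathbb E\,e^{s(T-N)}\quad(s\ge0)\tag{2}$$
exist. It will also show that $\Lambda$ is convex and Lipschitz, with $\Lambda(0)=0$ and $\Lambda'(0^+)=1-\rho$.

Define the weight
$$g_a(t):=\operatorname{arcosh}(a/|t|)\,1_{(-a,a)}(t),\qquad\text{for which}\quad\int g_a=\pi a,$$
and set
$$\Phi(q):=\int_0^1\Lambda\big(2q\,g_1(t)\big)\,dt,\qquad\gamma:=\sup\{q>0:\Phi(q)<0\}.\tag{3}$$
We assume from now on that $\rho>1$. The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi'(0^+)=\pi(1-\rho)<0$. Hence $\gamma\in(0,\infty]$, and $\Phi$ is negative on $(0,\gamma)$ and positive on $(\gamma,\infty)$.

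The definition can be read as follows. A window with weighted spike deficit $D=\int g_a\,(dt-d\mu)$ produces an eigenvalue of size at most about $e^{-2D}$. For an empty window $D=\pi a$, which is the exponent known for prolate functions [19]. The moment $\mathbb Ee^{2qD}$ starts to grow exponentially with $a$ at $q=\gamma$.

### B. Main results

**Theorem 1.** *Assume (1) and $\rho>1$. Let $0<q<\gamma<q'$. For all small enough $\lambda$ and all odd $T\ge\log^3(1/\lambda)$,*
$$\lambda^{q'}\le\frac{\mathbb E\,\mathcal N(\lambda)}{T}\le\lambda^{q}.\tag{4}$$
*Moreover, as $T\to\infty$,*
$$\frac{\log(1/\lambda_1)}{\log T}\longrightarrow\frac1\gamma\quad\text{in probability.}\tag{5}$$
*If $\gamma=\infty$, the upper bound in (4) holds for every $q>0$, and the limit in (5) is 0.*

POCS therefore needs $T^{1/\gamma+o(1)}$ iterations to halve every initial error. The next result concerns the mean-squared error (MSE) per Nyquist period,
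$$\mathrm{MSE}_k:=\tfrac1T\,\mathbb E\|u^{(k)}-x\|^2\qquad\text{with }u^{(0)}=0.$$

**Theorem 2.** *Assume (1) and $\rho>1$. The following hold as $k\to\infty$, uniformly in odd $T\ge\log^3k$.*

- *(i) $\mathrm{MSE}_k\le k^{-\min(\gamma,1)+o(1)}$.*
- *(ii) If $\gamma<1$ and the support of $\xi$ contains a point $\xi_*<\alpha\theta$ with $\xi_*\ne c$, then $\mathrm{MSE}_k=k^{-\gamma+o(1)}$.*
- *(iii) If $\gamma<\infty$, then $\frac1T\mathbb E\operatorname{tr}(I-G)^{2k}=k^{-\gamma+o(1)}$.*

The quantity in (iii) is the MSE left by a white initial error independent of the spikes.

Finally, keep the firing instants fixed and add to the samples centered uncorrelated errors of variances $\|h_n\|^2$. These are the variances obtained by integrating white noise against the $h_n$. By the Gauss–Markov theorem, the smallest MSE per Nyquist period of a linear left inverse is
$$\mathcal A_T:=\tfrac1T\operatorname{tr}G^{-1},$$
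and the POCS limit attains it. We set $\mathcal A_T=\infty$ if $G$ is singular.

**Corollary 3.** *Assume (1) and $\rho>1$. If $\gamma>1$, then $\mathcal A_T$ is bounded in probability as $T\to\infty$. If $\gamma<1$, then $\log\mathcal A_T/\log T\to1/\gamma-1$ in probability.*

For $\alpha>0$ the norms $\|h_n\|$ are bounded above and below, so the same holds for errors of equal variance.

### C. Examples

Jensen's inequality gives $\Phi(q)\ge\Lambda(\pi q)$. When $\alpha=0$, the count $N$ is within 1 of $\sum_{j=0}^{T-1}\xi_j/\theta$, so that
$$\rho=\mathbb E\xi/\theta,\qquad\Lambda(s)=s+\log\mathbb E\,e^{-s\xi/\theta}.$$

*1) A noise threshold above the Nyquist rate.* Let $\alpha=0$ and let $\xi$ be uniform on $[0,A]$. Then
$$\Lambda(s)=s+\log\frac{1-e^{-2\rho s}}{2\rho s}.$$
As $\rho$ increases, $\Phi(1)$ decreases strictly and continuously to $-\infty$. Also $\Lambda(\pi)>0$ for $1<\rho\le3.6$. So $\gamma$ crosses 1 at a single firing rate, which exceeds $3.6$.

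*2) Bounded gaps.* Let $\alpha=0$ and let $\xi$ equal $\theta/2$ or $2\theta$ with equal probabilities. Then $\rho=5/4$ and no gap exceeds 2. Yet $\Lambda(s)\ge s/2-\log2$, so $\gamma\le(2\log2)/\pi<1/2$. Thus $\lambda_1<T^{-2}$ with probability tending to 1.

*3) Leakage.* Let $\alpha>0$ and $c=A/2$, and let $\xi$ equal 0 or $A$ with equal probabilities. Then $\rho\ge A/(2\theta)-\alpha$, which exceeds 1 for small $\theta$. Since $\mathbb P(N=0)\ge2^{-T}$, we have $\gamma\le(\log2)/\pi<0.23$. Theorem 2(ii) applies, and no amount of oversampling makes the MSE decay as fast as $k^{-0.23}$.

## IV. Statistics of the spike count

Individual firing instants depend discontinuously on the input, but counts are robust. Independence of the firing rate from the initial state is classical [16]. We need a uniform version that also lets the input vary.

**Proposition 1.** *There is a function $\varepsilon(\ell)$, tending to 0 as $\ell\to\infty$, with the following property. Let two encoders be driven by pulse trains whose amplitudes lie in $[0,A]$ and agree at the integers of an interval of length $\ell$. Whatever their initial states, their spike counts on that interval differ by at most $\ell\varepsilon(\ell)$.*

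*Proof:* By Bernstein's inequality, all derivatives of $\psi$ are integrable. Hence
$$\sup_t\sum_{j:\,|j-t|\ge r}\big(|\psi(t-j)|+|\psi'(t-j)|\big)\to0\qquad(r\to\infty).\tag{6}$$
Remove a length $\sqrt\ell$ at each end of the interval, which discards $O(\sqrt\ell)$ spikes. On the rest, the inputs satisfy $|w_1-w_2|\le e_\ell$, where $e_\ell\to0$.

Let $v_i\in[0,\theta)$ be the integrator state and $N_i$ the running count of encoder $i$. The phase $\phi_i:=\theta N_i+v_i$ is continuous, and $\phi_i'=w_i-\alpha v_i$ between spikes. For an integer $j$, put $y:=j\theta-(\phi_1-\phi_2)$.

While $0<y<\theta$, the difference $v_2-v_1$ is congruent to $y$ modulo $\theta$ and is less than $\theta$. So it is at most $y$, and $y'\ge-e_\ell-\alpha y$. To climb from $(j-1)\theta$ to $j\theta$, the difference $\phi_1-\phi_2$ therefore needs a time at least
$$\tau_\ell:=\int_0^\theta\frac{dy}{e_\ell+\alpha y},$$
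and $\tau_\ell\to\infty$. By symmetry, the remaining counts differ by at most $4+\ell/\tau_\ell$. ∎

Applying this to subintervals shows that the two counting functions differ by $o(\ell)$ uniformly on the interval.

The *reference train* of a half-open interval with integer endpoints is the output of an encoder started at rest at its left end and driven only by the pulses centered in it. Reference trains of intervals that are disjoint modulo $T$ are independent.

**Proposition 2.** *The limits (2) exist, and $\Lambda$ has the properties stated after (2). Let $\varphi\ge0$ be a step function of bounded support, and put*
$$X_\varphi(z):=\int\varphi\big((t-z)/L\big)\,(dt-d\mu(t)).$$
*Then, as $L\to\infty$, uniformly in $z$ and in $T\ge L^3$,*
$$\log\mathbb E\,e^{X_\varphi(z)}=L\int\Lambda(\varphi(t))\,dt+o(L).\tag{7}$$
*The same holds with $\mu$ replaced by the reference train of an interval containing the support of the integrand.*

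*Proof:* Let $n_\ell$ be the count of a reference train of length $\ell$, and let $\Lambda_\ell(s):=\ell^{-1}\log\mathbb Ee^{s(\ell-n_\ell)}$. Cut the record into blocks of length $\ell$ and replace each count by its reference count. By Proposition 1, the upper and lower limits defining $\Lambda(s)$ lie within $s\varepsilon(\ell)$ of $\Lambda_\ell(s)$.

So $\Lambda$ exists and $|\Lambda(s)-\Lambda_\ell(s)|\le s\varepsilon(\ell)$. Likewise $\rho$ exists and $|\rho-\mathbb En_\ell/\ell|\le\varepsilon(\ell)$. Dividing by $s$ and letting $s\to0$, then $\ell\to\infty$, gives $\Lambda'(0^+)=1-\rho$. Convexity passes to the limit. The Lipschitz property follows from $0\le N\le T/d$.

For (7), cut each step into blocks of length $\ell=\lfloor\sqrt L\rfloor$. Discard the boundedly many blocks that are incomplete or contain a multiple of $T$. Then
$$X_\varphi(z)=\sum_i\varphi_i\,(\ell-n_\ell^{(i)})+o(L),$$
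where $\varphi_i$ is the value on block $i$, the $n_\ell^{(i)}$ are independent copies of $n_\ell$, and the error bound is deterministic. Since $\Lambda_\ell\to\Lambda$, (7) follows. The argument for a reference train is identical. ∎

## V. Extremal property of the weight

Section VI will bound a signal by a weighted spike deficit whose weight depends on the signal. We show here that, among all the weights that can arise, $g_a$ is the most concentrated.

Let $\widetilde g$ denote the Hilbert transform of $g$, with multiplier $-i\operatorname{sgn}\omega$. Let $\mathcal G$ be the class of nonnegative $g\in L^1\cap L^2(\mathbb R)$ such that
$$\widetilde g\,'=\pi(\delta_0-m)\quad\text{for some probability measure }m.\tag{8}$$
The class is invariant under dilations of the variable. Since $\widetilde g\in L^2$, it equals $\pi m((t,\infty))$ for $t>0$ and $-\pi m((-\infty,t))$ for $t<0$, almost everywhere.

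Let $\Psi$ belong to the Hardy space $H^2$ of the upper half-plane, with $\operatorname{Im}\Psi\in L^1(\mathbb R)$. Unitarity of the Hilbert transform and Fubini's theorem give
$$\int g\operatorname{Re}\Psi=\int\widetilde g\operatorname{Im}\Psi=\pi\int\Big(\int_0^s\operatorname{Im}\Psi(t)\,dt\Big)dm(s).\tag{9}$$

Below, $r(z):=\sqrt{a^2-z^2}$ is the branch with positive real part on the slit plane $\Omega_a:=\mathbb C\setminus\{t\in\mathbb R:|t|\ge a\}$. The function
$$\chi(z):=\frac{z}{a+r(z)}$$
maps $\Omega_a$ conformally onto the unit disc, and $-\log|\chi|=g_a$ on the real line. The function $-\log(\chi/i)$ belongs to $H^2$. Taking its imaginary part gives
$$\widetilde g_a(t)=\tfrac\pi2\operatorname{sgn}t\qquad(|t|<a).\tag{10}$$

**Proposition 3.** *Let $g\in\mathcal G$ and $a:=\frac1\pi\int g$. For every convex Lipschitz function $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$,*
$$\int_{\mathbb R}\Theta(g)\le\int_{\mathbb R}\Theta(g_a)=2a\int_0^1\Theta(g_1).$$

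*Proof:* We first show that
$$\int_Fg\le\int_{-b}^bg_a\qquad\text{whenever }|F|=2b.\tag{11}$$
This is trivial if $b\ge a$. Otherwise, by approximation, we may assume that $F$ is a finite union of disjoint intervals $[a_i,b_i]$.

The function $\zeta(z):=z/r(z)$ maps the upper half-plane into itself. It is real and increasing on $(-a,a)$, and imaginary on the rest of the real line. Put
$$H(z):=\frac1{\pi i}\log\frac{\zeta(z)-\zeta(b)}{\zeta(z)+\zeta(b)} .$$
This function has the following properties.

- $0\le\operatorname{Re}H\le1$, and $\operatorname{Re}H=1_{(-b,b)}$ on $(-a,a)$.
- On the real line, $\operatorname{Im}H$ is odd, positive on $(0,a)$ and zero outside $[-a,a]$.
- $H(z)=\kappa+O(z^{-2})$ at infinity, with $\kappa$ real.

Let $J:=\int_0^a\operatorname{Im}H$. By (10),
$$\int_{-b}^bg_a-\kappa\pi a=\int\widetilde g_a\operatorname{Im}H=\pi J.\tag{12}$$

Now put $P(z):=\prod_i(z-b_i)/(z-a_i)$ and $\phi:=b(1+P)/(1-P)$. The function $P$ maps the upper half-plane into itself, and on the real line it is negative exactly inside $F$. So $\phi$ is a real rational self-map of the upper half-plane, and $\phi^{-1}((-b,b))$ is the interior of $F$. Also $\phi(z)=z+O(1)$ at infinity. It follows that
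$$\phi(z)=z+c_0-\sum_i\frac{c_i}{z-p_i},$$
with $c_0$ and the $p_i$ real and $c_i>0$ for $i\ge1$. Boole's theorem [14] states that every map of this form preserves Lebesgue measure on $\mathbb R$.

The function $\Psi:=H\circ\phi-\kappa$ is $O(z^{-2})$ at infinity and is bounded except near finitely many logarithmic singularities on $\mathbb R$. So $\Psi\in H^2$. We have $\operatorname{Re}\Psi\ge1_F-\kappa$ almost everywhere. By Boole's theorem, the positive and negative parts of $\operatorname{Im}\Psi$ both have integral $J$. Hence (9) gives
$$\int_Fg-\kappa\pi a\le\int g\operatorname{Re}\Psi\le\pi J.$$
Together with (12), this proves (11).

Taking $F=\{g>y\}$ in (11) gives $\int(g-y)_+\le\int(g_a-y)_+$ for every $y>0$. The result follows from $\int g=\int g_a$ and the representation
$$\Theta(s)=\Theta'(0^+)s+\int_{(0,\infty)}(s-y)_+\,d\Theta'(y).\qquad∎$$

The function $\Theta$ need not be increasing. This matters because $\Lambda'(0^+)<0$.

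## VI. Local sampling inequality and upper bounds

### A. The inequality

For $u\in\mathcal B$, extend $\Pi u$ periodically and put
$$\mathcal S_L(z):=\Big(\int_{|t-z|\le L^2}|\Pi u|^2\,dt\Big)^{1/2},\qquad\mathcal P(z):=\frac1\pi\int_{\mathbb R}\frac{|u(t)|\,dt}{1+(t-z)^2}.$$
Then $\|\mathcal S_L\|=\sqrt2L\|\Pi u\|$. The $L^1$ and $L^2$ norms of $\mathcal P$ over a period are at most those of $u$.

**Proposition 4.** *Let $0<q<\gamma$. There is an integer $L_0$ with the following property. For $L\ge L_0$ and $T\ge L^3$, the spikes determine a set $\mathcal E_L\subset[0,T]$ with $\mathbb E|\mathcal E_L|\le Te^{-2qL}$, such that*
$$|u(z)|\le e^L\,\mathcal S_L(z)+\tfrac1{10}\mathcal P(z)\tag{13}$$
*for all $u\in\mathcal B$ and all $z\in[0,T]\setminus\mathcal E_L$.*

*Proof:* Choose $q_1\in(q,\gamma)$, then $\epsilon\in(0,\frac12)$ with $\Phi(q_1)+2\pi q_1\epsilon\le0$. Proposition 3 gives
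$$\int\big[\Lambda(2q_1g)+4q_1\epsilon g\big]\le0\qquad\text{for all }g\in\mathcal G.\tag{14}$$
Let $\beta\in(0,\frac12)$ be small and put $\eta:=\beta L$. Take $z$ as the origin of time, assume $u\ne0$, and write $\mathcal S$ and $\mathcal P$ for the values at that point.

*Step 1: small samples yield zeros.* Let $s_1<s_2<\cdots$ be the points of $\mu$ in $[-L^2,L^2]$. Define $y_1:=0$ and
$$y_i:=e^{-\alpha(s_i-s_{i-1})}y_{i-1}+\int_{s_{i-1}}^{s_i}e^{-\alpha(s_i-t)}\,\Pi u(t)\,dt.$$
This sequence has Euclidean norm at most $CL^2\mathcal S$.

By Ingham's theorem [17], data on a $d$-separated set can be interpolated by a function with spectrum in $[-2\pi/d,2\pi/d]$, whose $L^2$ norm is at most $C$ times the Euclidean norm of the data. Let $y$ be such a real interpolant, and let $u_1:=y'+\alpha y$. Then
$$|u_1|\le CL^2e^{2\pi\eta/d}\,\mathcal S\quad\text{on the strip }|\operatorname{Im}t|\le\eta .$$

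Every interval $(s_{i-1},s_i)$ carries one of the kernels $h_n$, except possibly one that straddles a boundary of the record. On these intervals $\langle h_n,u_1\rangle=\langle h_n,\Pi u\rangle=\langle h_n,u\rangle$. Since the kernel is positive, $u-u_1$ has a zero inside each of them. Let $Z$ consist of one such zero per interval. Any subinterval of $[-L^2,L^2]$ containing $j$ spikes contains at least $j-2$ points of $Z$.

*Step 2: localization.* Let $n:=\lceil3L\rceil$ and
$$W(t):=\Big(\frac{\sin(\pi\epsilon t/n)}{\pi\epsilon t/n}\Big)^n,\qquad f:=uW,\qquad F:=(u-u_1)W.$$
The function $f$ is bounded on $\mathbb R$ and has exponential type at most $\sigma:=\pi(1+\epsilon)$.

Reproducing $u$ with a Schwartz kernel gives $|u(t)|\le C(1+t^2)\mathcal P$. With $R:=4/\epsilon$, we have $|W(t)|\le CL^2e^{-3L}t^{-2}$ for real $|t|\ge RL$. We can therefore choose
$$M=CL^2\big(e^{(2\pi/d+\pi)\eta}\,\mathcal S+e^{-3L}\,\mathcal P\big)\tag{15}$$
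so that $|f-F|\le M$ on the strip and $|f(t)|\le M$ for real $|t|\ge RL$.

Let $V:=\log^+(|f|/2M)$ on $\mathbb R$, and let $O:=\{V>0\}\subset[-RL,RL]$. We bound $V(0)$, and may assume that $0\in O$.

*Step 3: a weighted deficit bounds $V(0)$.* Let $P_\eta$ be the Poisson kernel of the half-plane at height $\eta$. The Poisson inequality for functions of exponential type [18] reads $\log|f(t\pm i\eta)|\le\sigma\eta+P_\eta*\log|f|(t)$. Hence
$$|F(t\pm i\eta)|\le3M\exp\big(\sigma\eta+P_\eta*V(t)\big).$$

On the real axis, the Green function of the strip is
$$K_\eta(t)=-\log|\tanh(\pi t/4\eta)|,\qquad\widehat K_\eta(\omega)=\pi\tanh(\eta\omega)/\omega .$$
The harmonic measure of its two sides together has density $Q_\eta(t)=\operatorname{sech}(\pi t/2\eta)/2\eta$. The even probability density $p:=Q_\eta*P_\eta$ has Fourier transform $1-\tanh(\eta|\omega|)$.

On $O$ we have $|F|\ge|f|/2=Me^V$. The Poisson–Jensen inequality for the bounded function $F$ on the strip therefore gives
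$$V(t)\le\log3+\sigma\eta+p*V(t)-\sum_{s\in Z}K_\eta(t-s),\qquad t\in O.\tag{16}$$

Define measures $\nu_0:=\delta_0$, $\nu_{j+1}:=1_O\,(p*\nu_j)$ and $\nu:=\sum_j\nu_j$. Each step loses at least the fraction $\int_{|t|>2RL}p$ of the mass, and this fraction depends only on $R/\beta$. So the total mass $|\nu|$ is bounded independently of $L$.

We have $\nu-p*\nu=\delta_0-m$, where $m:=1_{\mathbb R\setminus O}\,(p*\nu)$ is a probability measure. The function $g:=K_\eta*\nu$ satisfies
$$|\omega|\,\widehat g=\pi(1-\widehat p\,)\widehat\nu=\pi(1-\widehat m).$$
Thus $g\in\mathcal G$, and $\int g=\pi\eta|\nu|$. Integrate (16) against $\nu$. Since $V$ vanishes outside $O$, we obtain for large $L$
$$V(0)\le(1+2\epsilon)\int g-\sum_{s\in Z}g(s).\tag{17}$$

*Step 4: finitely many weights suffice.* The rescaled weight $\bar g(t):=g(Lt)$ is the convolution of $K_\beta$ with a measure of bounded mass on $[-R,R]$. Truncating $K_\beta$ at a large height changes $\bar g$ by a uniformly small amount in $L^1$. The truncated functions are uniformly bounded and Lipschitz, with uniformly exponential tails.

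Rounding them down on a fine grid produces a finite family $\mathcal F$ of nonnegative step functions of bounded support. The family is deterministic and does not depend on $L$ or $T$. Each $\bar g$ has some $\varphi\in\mathcal F$ with $\varphi\le\bar g$ and $\int(\bar g-\varphi)\le\beta$. We keep in $\mathcal F$ only functions within $L^1$ distance $\beta$ of $\mathcal G$. By (17) and Step 1,
$$V(0)\le\max_{\varphi\in\mathcal F}\Big(X_\varphi(z)+2\epsilon L\int\varphi\Big)+2\beta L+O(1).$$

Call $z$ exceptional if this maximum exceeds $L$. By Markov's inequality, (7) and (14), this has probability at most
$$\sum_{\varphi\in\mathcal F}\exp\Big(-2q_1L+L\int\big[\Lambda(2q_1\varphi)+4q_1\epsilon\varphi\big]+o(L)\Big)\le e^{-(2q_1-C_1\beta)L}$$
for large $L$. If $z$ is not exceptional, (15) gives, for large $L$,
$$|u(z)|\le2Me^{V(0)}\le e^{(1+C_1\beta)L}\,\mathcal S+\tfrac1{10}\mathcal P.$$
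Here $C_1$ does not depend on $\beta$. Choose $\beta$ so that $2q_1-C_1\beta\ge2q(1+C_1\beta)$, and apply the result with $L/(1+C_1\beta)$ in place of $L$. ∎

### B. Upper bound in (4)

Define $L$ by $\lambda=e^{-2L}/(8L^2)$. Let $u$ be a unit eigenvector of $G$ with eigenvalue at most $\lambda$. By (13), its $L^2$ norm outside $\mathcal E_L$ is at most $\frac12+\frac1{10}$. Hence $\int_{\mathcal E_L}u^2\ge\frac12$.

The squares of the elements of any orthonormal basis of $\mathcal B$ sum to 1 at every point. So $\mathcal N(\lambda)\le2|\mathcal E_L|$, and $\mathbb E\mathcal N(\lambda)\le T\lambda^{q-o(1)}$. As $q<\gamma$ is arbitrary, the upper bound follows. ∎

### C. Proof of Theorem 2(i)

Let $e_k:=(I-G)^kx$ and $u:=(I-G)^ke_k$. Since $\lambda(1-\lambda)^j\le1/(j+1)$ on $[0,1]$,
$$\|e_k\|^2=\langle x,u\rangle\le A\|u\|_{L^1},\qquad\|u\|\le\|e_k\|,\qquad\|\Pi u\|\le k^{-1/2}\|e_k\|.$$

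Fix $q<\min(\gamma,1)$ and let $L_1:=\lceil\frac12\log k\rceil$. At each $z$, apply (13) with the smallest integer $L\in[L_0,L_1]$ such that $z\notin\mathcal E_L$. The points assigned to $L$ lie in $\mathcal E_{L-1}$, with the convention $\mathcal E_{L_0-1}:=[0,T]$. The unassigned points lie in $\mathcal E_{L_1}$. By the Cauchy–Schwarz inequality,
$$\tfrac9{10}\|u\|_{L^1}\le\sqrt2\,\|\Pi u\|\sum_{L=L_0}^{L_1}Le^L|\mathcal E_{L-1}|^{1/2}+\|u\|\,|\mathcal E_{L_1}|^{1/2}.$$
Combine the two displays, divide by $\|e_k\|$ and use Minkowski's inequality:
$$\mathrm{MSE}_k^{1/2}\le Ck^{-1/2}\sum_{L=L_0}^{L_1}Le^{(1-q)L}+Ce^{-qL_1}\le Ck^{-q/2}\log k.\qquad∎$$

## VII. Slow modes and lower bounds

### A. Functions that are small on the spikes

Let $a\ge2$ and $0<\sigma<\pi$, and let $r$ and $\chi$ be as in Section V. For a finite multiset $\Gamma\subset(-a,a)$, define on $\Omega_a$
$$E_\Gamma(z):=\frac{a^3\,r(z)}{(a+r(z))^4}\;e^{\sigma r(z)}\prod_{s\in\Gamma}\frac{\chi(z)-\chi(s)}{1-\chi(s)\chi(z)},$$
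and put $D(\Gamma):=\log\max_{(-a,a)}|E_\Gamma|$.

**Proposition 5.** *There is a real entire function $f_\Gamma$, of exponential type at most $\sigma$ and bounded on $\mathbb R$, such that*
$$|f_\Gamma-E_\Gamma|\le C\ \text{ on }(-a,a),\qquad|f_\Gamma|\le C\log a\ \text{ on }\mathbb R\setminus(-a,a).$$
*The constant $C$ is absolute. In particular $|f_\Gamma|\le C$ on $\Gamma$.*

*Proof:* On the slits, $r$ is imaginary and $|a+r(t)|=|t|$. So the jump $j(t):=E_\Gamma(t+i0)-E_\Gamma(t-i0)$ satisfies $|j(t)|\le2a^3\sqrt{t^2-a^2}/t^4$. Its Cauchy transform
$$\mathcal C(z):=\frac1{2\pi i}\int_{|t|\ge a}\frac{j(t)}{t-z}\,dt$$
is bounded by $C$ on $(-a,a)$, and by $C(1+\log^+(a/|\operatorname{Im}z|))$ off the real line.

The function $f_\Gamma:=E_\Gamma-\mathcal C$ has no jump. It is square integrable in planar neighborhoods of $\pm a$, so it is entire. It is real on $(-a,a)$ because $j$ is imaginary.

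We have $|E_\Gamma|\le e^{\sigma\operatorname{Re}r}$ and $\operatorname{Re}r(z)\le a+|\operatorname{Im}z|$. Averaging over unit discs gives $|f_\Gamma(z)|\le C_ae^{\sigma|\operatorname{Im}z|}$. Within distance $1/a$ of the slits, $\operatorname{Re}r\le3$. Averaging over discs of radius $1/a$ gives the bound $C\log a$. ∎

For $t,s\in(-a,a)$, write
$$g_a(t,s):=-\log\Big|\frac{\chi(t)-\chi(s)}{1-\chi(s)\chi(t)}\Big| .$$
As a function of $s$, it increases up to $t$ and then decreases. It is at most $\log(4a/|t-s|)$, because $\chi'\ge1/(2a)$. Suppose that $\Gamma$ has a bounded number of points per unit interval, and that the distance from $t$ to $\Gamma$ is bounded below. Then, for $b\ge0$,
$$\sum_{s\in\Gamma}\big(g_a(t,s)-b\big)_+\le C(ae^{-b}+\log a).\tag{18}$$

**Proposition 6.** *Fix $D_0>0$ and let $a\to\infty$. Let $\Gamma$ and $\Gamma'$ have a bounded number of points per unit interval, and counting functions that differ by $o(a)$ uniformly. Suppose that $D(\Gamma)\ge D_0a$, and let $z$ maximize $|E_\Gamma|$ on $(-a,a)$. Then $|f_{\Gamma'}|\le e^{D(\Gamma)+o(a)}$ on $\mathbb R$. Moreover, $|f_{\Gamma'}|\ge e^{D(\Gamma)-o(a)}$ on a subset of $[z-1,z+1]$ of measure at least $1/7$.*

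*Proof:* Call a point clear if its distance to $\Gamma\cup\Gamma'$ is at least $c_1$. Choose $c_1>0$ so that clear points fill at least half of every interval of length $2/7$.

The function $\min(g_a(t,\cdot),b)$ has total variation $2b$. With (18), this gives, at clear points of $(-a,a)$,
$$\big|\log|E_{\Gamma'}/E_\Gamma|\big|\le b\cdot o(a)+C(ae^{-b}+\log a).$$
The right side is $o(a)$ if $b\to\infty$ slowly enough.

By Proposition 5 and Bernstein's inequality, $|f_\Gamma|\ge\frac12e^{D(\Gamma)}$ on $[z-\frac17,z+\frac17]$ for large $a$. This interval must then lie in $(-a,a)$, and its clear points give the lower bound. The same argument near a maximizer of $|E_{\Gamma'}|$ gives the upper bound. ∎

### B. Probability of a deficient window

Let $a$ be an integer and let $\Gamma^0$ be the reference train of $[-a,a)$.

**Proposition 7.** *For every $q'>\gamma$ there are $\sigma<\pi$ and $D_0>0$ such that, for all large $a$,*
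$$\mathbb P\big(D(\Gamma^0)\ge D_0a\big)\ge e^{-2q'D_0a}.$$

*Proof:* Choose $q_1\in(\gamma,q')$ and put $c_2:=\Phi(q_1)>0$. Let $0<\kappa<c_2/(6q')$. Let $\varphi\ge0$ be a step function on $(-1,1)$ that is uniformly close to $\min(g_1,b)$, and put
$$X:=a\int\varphi-\sum_{s\in\Gamma^0}\varphi(s/a).$$

Some point $z$ with $|z|\le d/2$ is at distance at least $d/2$ from $\Gamma^0$. As $a\to\infty$, the function $\min(g_a(z,at),b)$ tends to $\min(g_1(t),b)$ uniformly in $t$. Evaluate $E_{\Gamma^0}$ at $z$, and use (18) and $\int g_1=\pi$. Take $b$ large, $\varphi$ close enough to $\min(g_1,b)$, and $\sigma$ close enough to $\pi$. Then, for large $a$,
$$D(\Gamma^0)\ge X-\kappa a .$$

By (7), $a^{-1}\log\mathbb Ee^{sX}\to\Theta(s):=\int\Lambda(s\varphi)$. The same choices make $\Theta(s)$ close to $2\Phi(s/2)$, so we may assume that $\Theta\ge c_2$ on $[2q_1,2q']$. Pick $s$ in this interval at which the convex function $\Theta$ is differentiable. Then $v:=\Theta'(s)\ge c_2/s>3\kappa$.

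Under the law tilted by $e^{sX}$, Chernoff's bound shows that $X/a\to v$ in probability. Undoing the tilt gives
$$\mathbb P(|X-va|\le\kappa a)\ge\exp\big(a(\Theta(s)-sv-s\kappa)-o(a)\big).$$
Take $D_0:=v-2\kappa$. Since $\Theta(s)>3s\kappa$, the right side is at least $e^{-sD_0a}\ge e^{-2q'D_0a}$ for large $a$. ∎

### C. End of the proof of Theorem 1

Assume $\gamma<\infty$, and take $\sigma$ and $D_0$ from Proposition 7. Place windows of length $2a$ in $(0,T)$, centered at $3ai$ for $1\le i<\lfloor T/3a\rfloor$. Call a window deficient if its recentered reference train satisfies $D\ge D_0a$. These events are independent, and each has probability at least $e^{-2q'D_0a}$.

For a deficient window $i$, let $f_i$ be the function of Proposition 5 for the actual spikes in that window, translated into place. By Propositions 1 and 6, $|f_i(z_i)|\ge e^{D_0a-o(a)}$ at some point $z_i$ of the window. Let $W$ be the squared sinc function of type $\pi-\sigma$ with $W(0)=1$, and put
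$$Y_i(t):=f_i(t)\,W(t-z_i)/f_i(z_i).$$
Then $Y_i(z_i)=1$. At every firing instant, and everywhere outside the window,
$$|Y_i(t)|\le e^{-D_0a+o(a)}(1+|t-z_i|)^{-2}.\tag{19}$$

Given coefficients $b_i$, let $y\in\mathcal B$ be the $T$-periodization of $\sum_ib_iY_i$, and let $u:=y'+\alpha y$. Then
$$\langle h_n,u\rangle=y(t_n)-e^{-\alpha(t_n-t_{n-1})}y(t_{n-1}).$$
The norms $\|h_n\|$ are bounded below, and both the $t_n$ and the $z_i$ are separated. So (19) and Schur's test give
$$\|\Pi u\|^2\le e^{-2D_0a+o(a)}\sum_ib_i^2.\tag{20}$$

If $l_i$ is the left end of window $i$, then
$$\int_{l_i}^{z_i}e^{-\alpha(z_i-t)}u(t)\,dt=y(z_i)-e^{-\alpha(z_i-l_i)}y(l_i).$$
By (19), the vector of right-hand sides differs from $(b_i)$ by a vector of relative norm $o(1)$. The Cauchy–Schwarz inequality then gives $\|u\|^2\ge\sum_ib_i^2/(4a)$ for large $a$. By the min–max principle,
$$\mathcal N\big(e^{-2D_0a+o(a)}\big)\ge\text{the number of deficient windows}.\tag{21}$$
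Choose $a$ with $2D_0a=(1+o(1))\log(1/\lambda)$ so that the argument of $\mathcal N$ is at most $\lambda$. As $q'>\gamma$ is arbitrary, the lower bound in (4) follows.

For (5), let $\lambda=T^{-p}$. If $p>1/\gamma$, choose $q<\gamma$ with $pq>1$. Then
$$\mathbb P(\lambda_1\le\lambda)\le\mathbb E\mathcal N(\lambda)\le T^{1-pq}\to0.$$
This also covers $\gamma=\infty$. If $0<p<1/\gamma$, choose $q'>\gamma$ with $pq'<1$. The number of deficient windows is then binomial with mean tending to infinity. By (21), $\mathbb P(\lambda_1\le\lambda)\to1$. ∎

### D. Proof of Theorem 2(iii)

The lower bound follows from (4) and $\operatorname{tr}(I-G)^{2k}\ge(1-1/k)^{2k}\mathcal N(1/k)$. For the upper bound,
$$\operatorname{tr}(I-G)^{2k}\le\mathcal N(1/k)+\int_{1/k}^12k(1-\lambda)^{2k-1}\mathcal N(\lambda)\,d\lambda .$$
By (4), the right side has expectation at most $CTk^{-q}$ for each $q<\gamma$. ∎

### E. Proof of Theorem 2(ii)

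The spikes depend on $x$, so we must rule out that $x$ is nearly orthogonal to the slow modes. We do this by inserting a short silence where a slow mode peaks. Fix $q<\gamma<q'<q''<1$, take $\sigma$ and $D_0$ from Proposition 7, and put $L:=D_0a$.

*1) Inserting a silence.* Suppose that all amplitudes in a long stretch lie in a small enough fixed neighborhood $U$ of $\xi_*$. By (6), except within a bounded distance of the ends, $w<\alpha\theta$ and $\alpha x-x'$ is close to $\alpha(\xi_*-c)\ne0$. In that part of the stretch the encoder does not fire, and $\alpha x-x'$ has constant sign and is bounded away from zero. Let $p_*:=\mathbb P(\xi\in U)>0$.

By Proposition 7, there is an integer $j$ for which the following event $\mathcal R$ has probability at least $e^{-2q'L}/(2a)$: we have $D(\Gamma^0)\ge L$, and $|E_{\Gamma^0}|$ has a maximizer in $[j,j+1]$. Since $|E_{\Gamma^0}|\le e^{\pi r}$ on $(-a,a)$, the distance from $j$ to $\pm a$ is at least a fixed multiple of $a$. So the stretch $I:=[j-\epsilon a,j+\epsilon a]$ lies in the window for small $\epsilon>0$.

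Call a window successful if its amplitudes in $I$ all lie in $U$, and its other amplitudes give $\mathcal R$ positive conditional probability. This has probability at least $p_*^{2\epsilon a+1}\,\mathbb P(\mathcal R)$. For $\epsilon$ small enough and $a$ large, the number $n$ of successful windows satisfies
$$\mathbb En\ge Te^{-2q''L}.\tag{22}$$

*2) A slow mode of constant sign.* In a successful window, choose amplitudes in $I$ that realize $\mathcal R$ together with the actual amplitudes outside $I$. Let $\Gamma^0$ be the corresponding reference train. Let $\Gamma'$ consist of the actual spikes of the window, together with every second point of $\Gamma^0\cap I$ counted twice.

Apply Proposition 1 on each side of $I$. It shows that the counting functions of $\Gamma'$ and $\Gamma^0$ differ by $o(a)$, so Proposition 6 applies. In the middle half of $I$ all zeros of $E_{\Gamma'}$ are double, so $E_{\Gamma'}$ does not change sign there.

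Let $m$ be the largest even integer not exceeding $(\pi-\sigma)\epsilon a/8$, and put
$$W(t):=\Big(\frac{\sin((\pi-\sigma)t/m)}{(\pi-\sigma)t/m}\Big)^m,\qquad Y(t):=\pm e^{-D(\Gamma^0)}f_{\Gamma'}(t)\,W(t-j).$$
Outside the middle half of $I$, the integral of $W(t-j)$ is at most $Ca4^{-m}$, which is exponentially small in $a$. Near $j$, we have $W(t-j)\ge\frac12$. With the appropriate sign, Propositions 5 and 6 therefore give
$$\int_{\mathbb R}(\alpha x-x')\,Y\ge e^{-o(L)},\qquad|Y(t)|\le e^{o(L)}(1+|t-j|)^{-2}.$$
The function $Y$ also satisfies (19), with $j$ in place of $z_i$.

Sum these functions over the successful windows and periodize to obtain $y\in\mathcal B$. Let $u:=y'+\alpha y$. Integration by parts, Bernstein's inequality and the argument for (20) give
$$\langle x,u\rangle\ge ne^{-o(L)},\qquad\|u\|^2\le ne^{o(L)},\qquad\|\Pi u\|^2\le ne^{-2L+o(L)}.\tag{23}$$

*3) Conclusion.* With $e_i=(I-G)^ix$, we have $x=e_k+\sum_{i<k}Ge_i$. Hence
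$$\langle x,u\rangle\le\|e_k\|\,\|u\|+\|\Pi u\|\sum_{i<k}\|\Pi e_i\|.\tag{24}$$
Moreover $\|\Pi e_i\|^2\le\|e_{\lfloor i/2\rfloor}\|^2/(i+1)$. By Theorem 2(i), the sum in (24) has root mean square at most $C\sqrt T\,k^{(1-q)/2}$.

Take expectations in (24). Using (22), (23) and the Cauchy–Schwarz inequality, we obtain
$$\mathrm{MSE}_k^{1/2}\ge e^{-q''L-o(L)}-e^{-L+o(L)}k^{(1-q)/2}.$$
Choose $a$ so that $L=\frac s2\log k+O(1)$, where $s>(1-q)/(1-q'')$. The first term then dominates, and $\mathrm{MSE}_k\ge k^{-sq''-o(1)}$. Letting $q$ and $q''$ tend to $\gamma$, and $s$ to 1, gives the lower bound. The upper bound is part (i). ∎

## VIII. Noise behavior

*Proof of Corollary 3:*Let $p>1/\gamma$. By (5), $\lambda_1>T^{-p}$ with probability tending to 1. On that event,
$$\mathcal A_T=1+\int_{T^{-p}}^1\frac{\mathcal N(\lambda)}{T\lambda^2}\,d\lambda .$$
By (4), the integral has expectation at most $C\int_{T^{-p}}^1\lambda^{q-2}d\lambda$ for each $q<\gamma$.

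If $\gamma>1$, take $q>1$, which makes this bounded. If $\gamma<1$, it is at most $CT^{p(1-q)}$, and $p(1-q)$ can be taken arbitrarily close to $1/\gamma-1$. Markov's inequality gives the upper bounds. The lower bound follows from $\mathcal A_T\ge1/(T\lambda_1)$ and (5). ∎

## IX. Conclusion

For unipolar LIF encoding of the random inputs (1), any mean firing rate above the Nyquist rate gives a sampling problem whose condition number grows at most polynomially with the record length. Its exponent is determined by (3). The same exponent controls the speed of POCS and places the threshold for bounded linear noise amplification at $\gamma=1$. Leakage enters only through the large deviations of the spike count.

Three questions remain open. For $\gamma\ge1$, we have not determined the exact decay of the MSE from a zero initial estimate. The noise gain at $\gamma=1$ is undecided. Finally, Proposition 1 uses unipolar firing and an integrable pulse, so the theorems do not cover the bipolar encoder or the sinc-interpolated inputs simulated in [1].
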